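# A Degree for Affinely Compact Maps and the Generalized Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous map is called affinely compact if, on every bounded set and to any accuracy, it agrees at each point with one of finitely many continuous affine maps. These maps include all compact maps and all bounded linear operators, and they are closed under composition. A degree modulo two, which detects approximate zeros, is constructed for them in every real Banach space, with no Fredholm hypothesis. It follows that the complementarity problem for a strongly copositive, affinely compact map in Hilbert space is solvable for a dense set of constant terms, provided that the projection onto the cone is affinely compact. This covers all strongly copositive bounded linear operators on finite products of second-order cones. It is also shown that "dense" cannot be replaced by "all," and that even dense solvability fails on the cone of positive Hilbert–Schmidt operators.

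## 1. Introduction

Let $K$ be a closed convex cone in a real Hilbert space $H$, with polar $K^*=\{y \mid \langle x,y\rangle\ge0 \text{ for all } x\in K\}$. Given $F:K\to H$, the *generalized complementarity problem* GCP$(F)$ asks for $x$ such that

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Karamardian (Ref. 1) proved that, in finite dimensions, (1) is solvable whenever $F$ is continuous and *strongly $K$-copositive*, that is,

$$\langle x,F(x)-F(0)\rangle\ge k\|x\|^2\quad\text{for all } x\in K,\text{ with some } k>0. \tag{2}$$

His theorem for infinite dimensions requires a compact set and a continuous pairing $\langle u,F(v)\rangle$. Later extensions use monotonicity, local compactness of $K$, or weak semicontinuity conditions; see Refs. 2–4. For a linear operator, weak lower semicontinuity of $\langle x,Tx\rangle$ means that $T$ is monotone up to a compact term. But a strongly copositive operator on a second-order cone may be negative definite on a whole hyperplane.

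The difficulty is the loss of Brouwer's theorem. A continuous map of the Hilbert ball into itself may have no fixed point (Ref. 5). A Lipschitz map may even move every point by more than a fixed distance (Ref. 6).

In this paper, we show that the second phenomenon is impossible in a class of maps which contains all bounded linear operators and all compact maps and is closed under composition. In fact, the class carries a degree modulo two (Theorem 3.1). Section 4 deduces approximate forms of both existence theorems of Ref. 1, when $F$ and the projection onto $K$ belong to the class. Section 5 shows that a condition on the cone is needed, even for linear maps. Section 6 gives a consequence in finite dimensions.

The closest earlier work known to us is the degree for quasilinear Fredholm maps of Shnirelman (Ref. 7) and of Fitzpatrick and Pejsachowicz (Ref. 8). There, the linear parts must be Fredholm of index zero. We impose no condition on them. Where the Fredholm property is about to fail, we use approximate null vectors to push solutions out of the domain. A one-parameter precedent is the treatment of the "hard case" of trust-region problems in Ref. 9.

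## 2. Affinely Compact Maps

Let $X,Y$ be real Banach spaces. Affine maps are always assumed continuous.

**Definition 2.1.** A continuous map $F$ from $S\subset X$ into $Y$ is *affinely compact* if, for every bounded $B\subset S$ and every $\varepsilon>0$, there are affine maps $L_1,\dots,L_n:X\to Y$ such that

$$\min_i\|F(x)-L_i(x)\|<\varepsilon\quad\text{for all } x\in B. \tag{3}$$

Allowing only constant $L_i$ gives the compact maps.

**Lemma 2.1.** (i) A continuous map $F$ is affinely compact if, for every bounded $B$, there are a norm-compact set $\mathcal A$ of operators and a compact set $G\subset Y$ with $F(x)\in\mathcal Ax+G$ for all $x\in B$.

(ii) Affinely compact maps are bounded on bounded sets. The class is closed under pairing, composition, sums, uniform limits on bounded sets, and multiplication by continuous scalar functions which are bounded on bounded sets.

**Proof.** For (i), take finite nets in $\mathcal A$ and $G$. The assertions on boundedness, pairing, and limits are immediate. For $F_2\circ F_1$, first choose maps $L_i$ for $F_2$ on $F_1(B)$, with accuracy $\varepsilon/2$. Let $\ell>0$ be a common Lipschitz constant of the $L_i$, and choose maps $L_j'$ for $F_1$ with accuracy $\varepsilon/(2\ell)$. The maps $L_i\circ L_j'$ satisfy (3). Finally, addition, the map $(a,y)\mapsto ay$, and the stated scalar functions satisfy (i). ∎

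Thus, the class contains every map built in finitely many steps from bounded operators, compact maps, norms, inner products, and continuous scalar coefficients depending on these norms and inner products. It also contains every $C^1$ map on $X$ whose derivative takes bounded sets into norm-compact sets, since $F(x)=F(0)+\big(\int_0^1F'(tx)\,dt\big)x$.

## 3. A Degree Modulo Two

Call $(f,\Omega)$ *admissible* if $\Omega\subset X$ is bounded and open, $f:\bar\Omega\to X$ is affinely compact, and $\|f\|$ is bounded away from zero on $\partial\Omega$.

**Theorem 3.1.** There is a function $\deg(f,\Omega)\in\mathbb Z/2$ on admissible pairs with the following properties.

(a) If $f$ is an invertible affine map whose zero lies in $\Omega$, then $\deg(f,\Omega)=1$.

(b) If $\Omega_1,\Omega_2\subset\Omega$ are disjoint and open, and $\|f\|$ is bounded away from zero outside their union, then $\deg(f,\Omega)=\deg(f,\Omega_1)+\deg(f,\Omega_2)$.

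(c) If $(t,z)\mapsto f_t(z)$ is affinely compact on $[0,1]\times\bar\Omega$, with norm bounded away from zero on $[0,1]\times\partial\Omega$, then $\deg(f_0,\Omega)=\deg(f_1,\Omega)$.

(d) If $\deg(f,\Omega)=1$, then $\inf_\Omega\|f\|=0$.

We use the classical mod 2 degree $\deg_2h$ (Ref. 10). It is defined for a continuous map $h$ with compact zero set, from an open subset of a smooth $n$-manifold $\mathcal M$ without boundary into an $n$-dimensional vector space. It has the following properties.

- It depends only on $h$ near its zeros, and is additive.
- It equals 1 if $h$ has one zero and is a local diffeomorphism there.
- It is invariant under homotopies with compact zero set, defined on open subsets of $[0,1]\times\mathcal M$.
- (*Reduction.*) If $h=(h',h'')$ and $h''$ is a smooth submersion, then $\deg_2h$ is the degree of $h'$ restricted to $\{h''=0\}$.

This proves the theorem in finite dimensions, so assume $\dim X=\infty$.

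Let $P$ be a vector space of affine maps $\theta:X\to X$, of finite dimension $m$. Write $A_\theta$ for the linear part of $\theta$, and put

$$U=\{\theta\in P\mid A_\theta\text{ is Fredholm of index }0\},\qquad \alpha(\theta)=\sup_M\ \inf_{v\in M,\ \|v\|=1}\|A_\theta v\|,$$

where $M$ ranges over closed subspaces of finite codimension. The function $\alpha$ is continuous. It is positive exactly when $A_\theta$ has closed range and finite-dimensional kernel. The index of such operators is locally constant (Ref. 11, Theorem IV.5.17). Hence, $U$ is open, and

$$\{\theta\in U\mid\alpha(\theta)\ge\delta\}\ \text{ is closed in } P \text{ for every } \delta>0. \tag{4}$$

A Fredholm operator is proper on closed bounded sets. Therefore, for compact $D\subset U$ and $r>0$,

$$\{(\theta,x)\mid\theta\in D,\ \|x\|\le r,\ \theta(x)=0\}\ \text{ is compact}. \tag{5}$$

**Definition 3.1.** A bounded continuous map $y:U\to X$ is an *$(R,\varepsilon)$-escape field* if $\|A_\theta y(\theta)\|\le\varepsilon$ on $U$ and, for some $\delta>0$,

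$$\|x+y(\theta)\|>R\quad\text{whenever }\theta\in U,\ \alpha(\theta)\le\delta,\ \theta(x)=0. \tag{6}$$

**Lemma 3.1.** Let $R,\varepsilon>0$.

(i) For every $\delta_0>0$, there is an $(R,\varepsilon)$-escape field which vanishes where $\alpha\ge\delta_0$.

(ii) Any two $(2R+3,\varepsilon)$-escape fields $y_0,y_1$ are joined by a polygonal path of $(R,2\varepsilon)$-escape fields with a common $\delta$.

**Proof.** In case (i), put $y_0=y_1=0$. Let $s_0$ bound both maps, and set

$$s=4(m+1)(R+2),\qquad r=R+s+s_0.$$

Choose $0<\delta\le\varepsilon/(4s)$. In case (i), require also $2\delta<\delta_0$. In case (ii), take $\delta$ smaller than the constants in (6) belonging to $y_0$ and $y_1$.

The set $U'=\{\theta\in U\mid\alpha(\theta)\le2\delta\}$ is locally compact and has covering dimension at most $m$. It therefore has a countable, locally finite, relatively open cover $O_1,O_2,\dots$ such that

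- each $\bar O_j$ is a compact subset of $U'$;
- $\|A_\theta-A_{\theta'}\|<\delta$ for $\theta,\theta'\in O_j$;
- no point lies in more than $m+1$ of the sets.

Let $(\psi_j)$ be a subordinate partition of unity. By (5), the sets

$$G_j=\{x+ty_i(\theta)\mid\theta\in\bar O_j,\ \theta(x)=0,\ \|x\|\le r,\ 0\le t\le1,\ i=0,1\}$$

are compact.

We now follow Mazur's construction of basic sequences. Fix $\eta_j>0$ with $\prod_j(1+\eta_j)\le2$. Inductively, choose a finite-dimensional subspace $X_j$ which contains all earlier $X_i$ and $v_i$ and comes within distance 1 of every point of $G_j$. Choose finitely many functionals $\xi$ of norm one such that $\|u\|\le(1+\eta_j)\max_\xi|\xi(u)|$ on $X_j$. Since $\alpha\le2\delta$ on $O_j$, their common kernel contains a unit vector $v_j$ with $\|A_\theta v_j\|<3\delta$ at one point of $O_j$. Then

$$\|A_\theta v_j\|\le4\delta\ \text{ on } O_j,\qquad \|u\|\le(1+\eta_j)\|u+av_j\|\quad(u\in X_j,\ a\in\mathbb R).$$

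Consequently, if $u\in X_j$, every partial sum of a finite sum $w=u+\sum_{l\ge j}a_lv_l$ has norm at most $2\|w\|$. Thus,

$$\|u\|\le2\|w\|,\qquad |a_l|\le4\|w\|. \tag{7}$$

Define

$$y(\theta)=s\,\min\{1,\,2-\alpha(\theta)/\delta\}\sum_j\psi_j(\theta)v_j$$

on $U'$, and $y=0$ elsewhere. This map is continuous, $\|y\|\le s$, and $\|A_\theta y(\theta)\|\le4\delta s\le\varepsilon$.

Suppose that $\alpha(\theta)\le\delta$ and $\theta(x)=0$. If $\|x\|>r$, then $\|x+ty_i(\theta)+t'y(\theta)\|>R$ for all $t,t'\in[0,1]$. If $\|x\|\le r$, let $j$ be the least index with $\psi_j(\theta)>0$. Each point $x+ty_i(\theta)$ is within distance 1 of some $u\in X_j$, and some $\psi_l(\theta)$ is at least $1/(m+1)$. Hence, (7) gives, for $0\le t\le1$,

$$\|x+ty_i(\theta)+y(\theta)\|\ge\frac{s}{4(m+1)}-1>R,$$

$$\|x+y_i(\theta)+ty(\theta)\|\ge\tfrac12\big(\|x+y_i(\theta)\|-3\big).$$

The first inequality proves (i). Together, they show that the path with vertices $y_0,\ y_0+y,\ y,\ y_1+y,\ y_1$ satisfies (ii). ∎

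**Proof of Theorem 3.1.** *Definition of the degree.* Choose $R>0$ with $\|z\|\le R$ on $\bar\Omega$, and $\varepsilon>0$ with $3\varepsilon<\inf_{\partial\Omega}\|f\|$. A *model* of $f$ is a bounded continuous map $z\mapsto\Theta_z$ from $\bar\Omega$ into some space $P$ as above, such that

$$\|\Theta_z(z)-f(z)\|\le\varepsilon.$$

Models exist: average the maps $L_i$ of (3) with weights proportional to $(\varepsilon-\|f(z)-L_i(z)\|)^+$.

Given a model and an $(R,2\varepsilon)$-escape field $y$, consider the system

$$\theta\in U,\qquad z=x+y(\theta)\in\bar\Omega,\qquad\theta=\Theta_z,\qquad\theta(x)=0. \tag{8}$$

At a solution, $\Theta_z(z)=A_\theta y(\theta)$. Hence,

$$\|f(z)\|\le3\varepsilon, \tag{9}$$

and so $z\in\Omega$. Moreover, $x$ and $\theta$ are bounded, and $\alpha(\theta)>\delta$ by (6). By (4) and (5), the solutions $(\theta,x)$ form a compact set. The same argument applies to a bounded homotopy of models and escape fields with a common $\delta$.

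Choose an open set $U_0$, with compact closure in $U$, containing every $\theta$ that occurs in a solution. Since surjectivity is an open condition, there is a finite-dimensional $E\subset X$ with $A_\theta X+E=X$ for all $\theta\in U_0$. The induced operator $X\to X/E$ is then surjective, with kernel of dimension $\dim E$. Therefore,

$$\mathcal M=\{(\theta,x)\in U_0\times X\mid\theta(x)\in E\}$$

is a smooth manifold of dimension $\dim P+\dim E$. On the open subset where $x+y(\theta)\in\Omega$, define

$$h(\theta,x)=\big(\theta-\Theta_{x+y(\theta)},\ \theta(x)\big)\in P\times E.$$

Its zeros are the solutions of (8). We put $\deg(f,\Omega)=\deg_2h$, where $y$ is taken to be a $(2R+3,\varepsilon)$-escape field.

*Independence of the choices.* The choice of $U_0$ is immaterial, since $\deg_2$ is local. If $E$ is enlarged to $E'$, then $\theta(x)\bmod E$ is a submersion from the new manifold to $E'/E$ with zero set $\mathcal M$, and reduction applies. Independence of $y$ follows from Lemma 3.1(ii) and homotopy invariance.

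Suppose that $P$ is enlarged to $P'$. An escape field for $P'$ restricts to one for $P$. The component of the new map $h$ in $P'/P$ is the submersion $\theta\bmod P$, so reduction applies again. Two models may thus be placed in the same $P$, and the segment between them consists of models. Finally, choices made for a larger $R$ and a smaller $\varepsilon$ are also valid for the original values.

*The properties.* For (a), take $\Theta_z=f$ and a field $y$ vanishing near $f$. Then $h$ has one zero, near which it is the local diffeomorphism $(\theta,x)\mapsto(\theta-f,\theta(x))$. Properties (b) and (d) follow from (9) for small $\varepsilon$.

For (c), take affine maps $L_i(t,z)$ satisfying (3) for the homotopy. Let $P$ be spanned by the maps $L_i(0,\cdot)$ and $L_i(1,\cdot)$. Averaging the maps $L_i(t,\cdot)$ as above gives a bounded homotopy of models. One escape field serves for all $t$, and (c) follows. ∎

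**Corollary 3.1.** If $\Phi:X\to X$ is affinely compact and has bounded range, then $\inf_x\|x-\Phi(x)\|=0$. The same holds for an affinely compact map of a closed bounded convex set $C$ with nonempty interior into itself.

**Proof.** For the first assertion, apply Theorem 3.1 to $x-t\Phi(x)$ on a large ball. For the second, assume that $0$ is interior to $C$, let $p$ be the gauge of $C$, and put $\pi(x)=x/\max\{1,p(x)\}$. There are points $x_n$ with $x_n-\Phi(\pi(x_n))\to0$. Their distance from $C$ tends to zero, so $x_n-\pi(x_n)\to0$. ∎

**Remark.** Exact zeros cannot be asserted: the map $x\mapsto(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ of the unit ball of $\ell^2$ is affinely compact and has no fixed point. Nor can the Leray–Schauder degree be extended to this class with integer values. In an infinite-dimensional Hilbert space, a reflection in a hyperplane is joined to the identity through invertible operators (Ref. 12).

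## 4. Existence Theorems for the GCP

Let $\Pi_K$ be the metric projection onto $K$. Recall that (1) is equivalent to $x=\Pi_K(x-F(x))$. Call $K$ *admissible* if $\Pi_K$ is affinely compact. A *second-order cone* is a cone $\{(t,y)\in\mathbb R\times Y\mid t\ge\|y\|\}$, where $Y$ is any Hilbert space.

**Lemma 4.1.** Finite-dimensional cones, closed subspaces, and second-order cones are admissible. So are polars and finite products of admissible cones. If $K_0\subset H_0$ is admissible and $B:H\to H_0$ is a bounded operator with $BH-K_0=H_0$, then $K=B^{-1}K_0$ is admissible.

**Proof.** The first two projections are compact and linear, respectively. The third has the form $(t,y)\mapsto(a,cy)$, with $0\le c\le1$ and $|a|\le\|(t,y)\|$, so Lemma 2.1(i) applies. Products are immediate, and $\Pi_{K^*}(z)=z+\Pi_K(-z)$.

For the last assertion, let $x_n(z)$ minimize $\|x-z\|^2+n\,\mathrm{dist}(Bx,K_0)^2$. The gradient is affinely compact in $(x,z)$, and is Lipschitz and strongly monotone in $x$. Gradient iteration with a small fixed step converges uniformly for bounded $z$. Hence, $x_n$ is affinely compact.

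By the open mapping theorem for convex processes (Ref. 13), there is $c$ such that every $w\in H_0$ belongs to $Bv-K_0$ for some $v$ with $\|v\|\le c\|w\|$. Thus, $\mathrm{dist}(x,K)\le c\,\mathrm{dist}(Bx,K_0)$. Comparing $x_n(z)$ with $\Pi_Kz$, we find that $\|x_n(z)-z\|\le\mathrm{dist}(z,K)$, and that $x_n(z)$ is within $c\|z\|/\sqrt n$ of a point $x'\in K$. Since

$$\|x'-\Pi_Kz\|^2\le\|x'-z\|^2-\mathrm{dist}(z,K)^2,$$

$x_n$ tends to $\Pi_K$ uniformly on bounded sets. ∎

In particular, every strictly feasible finite system $\|B_ix\|\le\langle c_i,x\rangle$, with bounded $B_i$, defines an admissible cone. In the next theorem, a ball takes the place of the compact set of Ref. 1, Theorem 3.1.

**Theorem 4.1.** Let $K$ be admissible, and let $F:K\to H$ be affinely compact. Suppose that, for some $\rho>0$ and every $x\in K$ with $\|x\|=2\rho$, there is $z\in K$ with $\|z\|\le\rho$ and $\langle x-z,F(x)\rangle\ge0$. Then there are vectors $q$ of arbitrarily small norm for which GCP$(F+q)$ has a solution of norm at most $2\rho$.

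**Proof.** Put $\pi(w)=\Pi_Kw/\max\{1,\|\Pi_Kw\|/(2\rho)\}$. The map $\pi-F\circ\pi$ is affinely compact and has bounded range. By Corollary 3.1, there are $w$ and an arbitrarily small $e$ such that

$$w=x-F(x)-e,\qquad x=\pi(w).$$

Write $\Pi_Kw=(1+\lambda)x$, where $\lambda\ge0$, and $\lambda=0$ unless $\|x\|=2\rho$. The vector $p=\Pi_Kw-w$ lies in $K^*$ and is orthogonal to $x$. Also,

$$F(x)+e+\lambda x=p.$$

Thus, $x$ solves GCP$(F+q)$ with $q=e+\lambda x$. If $\lambda>0$, choose $z$ as in the hypothesis. Then

$$0\le\langle x-z,\,p-\lambda x-e\rangle\le-\lambda\rho\|x\|+3\rho\|e\|.$$

In either case, $\|q\|\le4\|e\|$. ∎

**Theorem 4.2.** Let $K$ be admissible, and let $F$ be affinely compact and strongly $K$-copositive. Then GCP$(F+b)$ is solvable for a dense set of $b\in H$.

**Proof.** For every $b$, (2) shows that $F+b$ satisfies the hypothesis of Theorem 4.1, with $z=0$ and $\rho$ large. ∎

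**Example 4.1.** The dense set need not be all of $H$. On the second-order cone in $\mathbb R\times L^2(0,1)$, let

$$F(t,y)=\big(2t-1,\ -sy(s)-\tfrac12(1-s)\big).$$

Condition (2) holds with $k=1/2$, and $0$ is not a solution. A nonzero solution satisfies $F(t,y)=\lambda(t,-y)$, where $\lambda\ge0$, and $t=\|y\|$ if $\lambda>0$. That is,

$$(2-\lambda)t=1,\qquad(\lambda-s)y(s)=\tfrac12(1-s).$$

If $\lambda<1$, then $y\notin L^2$. If $\lambda\ge1$, then $t\ge1$ and $\|y\|\le1/2$. Hence, there is no solution.

## 5. Semidefinite Case

Let $\mathcal S$ be the Hilbert space of symmetric Hilbert–Schmidt operators on real $\ell^2$. Let $\mathcal K=\mathcal K^*$ be its cone of positive semidefinite operators, and write $\Pi=\Pi_{\mathcal K}$.

**Theorem 5.1.** There are a strongly $\mathcal K$-copositive bounded linear operator $T$ on $\mathcal S$ and a nonempty open set of $b\in\mathcal S$ for which GCP$(T+b)$ has no solution.

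Let $\mathcal N$ be the class of maps between separable Hilbert spaces obtained from affine maps and $\Pi$ by finitely many pairings and compositions. Let $\bar{\mathcal N}$ consist of their uniform limits on bounded sets. Members of $\mathcal N$ are Lipschitz, so $\bar{\mathcal N}$ is also closed under pairing and composition.

Write operators in block form on $\mathbb R\oplus\ell^2$. A two-dimensional computation shows that, for $\beta>0$,

$$J=\begin{pmatrix}\beta&u^T\\u&0\end{pmatrix}\quad\text{satisfies}\quad 2\Pi(J)-J=\frac1{\sqrt{\beta^2+4\|u\|^2}}\begin{pmatrix}\beta^2+2\|u\|^2&\beta u^T\\ \beta u&2uu^T\end{pmatrix}. \tag{10}$$

Taking $\beta=1$, we see that $\mathcal N$ contains

$$\sigma(u)=\frac{u}{\sqrt{1+4\|u\|^2}}\qquad\text{and}\qquad u\mapsto\frac{uu^T}{\sqrt{1+4\|u\|^2}}.$$

By rescaling, $\bar{\mathcal N}$ contains $u\mapsto uu^T$, and also $u\mapsto\|u\|^2u=\lim_{\varepsilon\to0}(\varepsilon u-\sigma(\varepsilon u))/(2\varepsilon^3)$.

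Applying the first map to pairs and extracting entries, we obtain multiplication of a vector by a scalar, and the coordinatewise product in $\ell^2$. Applying the second to $(1,u)$, we obtain $\|u\|^2$, hence inner products. By Weierstrass' theorem, $\bar{\mathcal N}$ also contains all continuous functions on $\mathbb R^n$.

The next construction pushes a fixed point to infinity along a path. This idea comes from Refs. 6 and 14; what we need is that it can be carried out within $\bar{\mathcal N}$.

**Lemma 5.1.** There are $c>0$ and a map $\Phi\in\bar{\mathcal N}$ of $\ell^2\times\mathbb C$ into itself, with bounded range, such that $\|x-\Phi(x)\|\ge c$ for all $x$.

**Proof.** Let $e_1,e_2,\dots$ be the standard basis, and let $e_0=0$. For $n\ge0$, put

$$\gamma_n(t)=e_n\quad(0\le t\le1),\qquad\gamma_n(t)=(2-t)e_n+(t-1)e_{n+1}\quad(1\le t\le2).$$

For fixed $t$, these points are at mutual distance at least $1/\sqrt5>2/5$. Choose continuous functions with values in $[0,1]$ as follows:

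- $\kappa=1$ on $[0,\frac1{10}]$ and $\kappa=0$ on $[\frac15,\infty)$;
- $\kappa_1=1$ on $[0,\frac1{20}]$ and $\kappa_1=0$ on $[\frac1{10},\infty)$;
- $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$.

Let $G(\zeta)=\zeta e^{2\pi i\eta(|\zeta|-1)}$, so that $G(\zeta)=\zeta$ unless $2<|\zeta|<3$. Consider the closed topological disc

$$Q=\{|\zeta|\le1\}\cup\{|\zeta|\le3,\ \mathrm{Im}\,\zeta\ge0\}.$$

Put $G_0=G$ on the segment $[-3,-1]$, and $G_0(\zeta)=\zeta$ on the rest of $\partial Q$. The winding number of $G_0$ along $\partial Q$ is $1-1=0$. Hence, $G_0$ extends continuously to $Q$ without zeros.

For $\zeta=\rho e^{i\pi t}$, $0\le t<2$, and $d_n=\|w-\gamma_n(t)\|$, define $\Phi(w,\zeta)=(W,-C)$ by

$$W=\eta(\rho)\sum_{n\ge0}\kappa(d_n)\gamma_n(t),\qquad C=C_0+(G(\zeta)-\zeta)\sum_{n\ge1}\kappa_1(d_n),$$

$$C_0=\begin{cases}\kappa_1(\|w\|)\,(G_0(\zeta)-\zeta),&\zeta\in Q,\\ \kappa_1(d_0)\,(G(\zeta)-\zeta),&\zeta\notin Q.\end{cases}$$

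At most one $d_n$ is smaller than $1/5$, so $\Phi$ has bounded range.

The two formulas for $C_0$ agree on $[-3,-1]$ and vanish on the circular arcs of $\partial Q$. Across the ray $[1,\infty)$, the formulas for $W$ and $C$ match because $\gamma_n(2)=\gamma_{n+1}(0)$, while the terms with $n=0$ vanish at $t=0$. Thus, $\Phi$ is continuous in $\zeta$, uniformly in $w$.

Next, suppose that $\|w-W\|\le1/20$. There are three cases.

- If $\rho\le1$, then $W=0$, and so $\zeta+C=G_0(\zeta)$.
- If $\rho>1$ and $C=0$, then $|\zeta+C|>1$.
- If $\rho>1$ and $C\ne0$, exactly one index $n$ contributes to $C$, and $d_n<1/10$. Either $n=0$ and $\zeta\in Q$, so that $\gamma_0(t)=0$, or else $\rho>2$. In both cases, $W=\gamma_n(t)$. Hence, $d_n\le1/20$, and $\zeta+C$ equals $G_0(\zeta)$ or $G(\zeta)$.

We may therefore take $c=\min\{1/20,\ \min_Q|G_0|\}$.

It remains to show that $\Phi\in\bar{\mathcal N}$. By a partition of unity in $\zeta$, it suffices to treat each fixed $\zeta$. The terms with $n=0$ are fixed vectors times continuous functions of $\|w\|^2$ and $w_1$.

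For $n\ge1$, put $a_n=\langle w,\gamma_n(t)\rangle$. The sequence $a\in\ell^2$ is a bounded linear function of $w$, the norm $\|\gamma_n(t)\|$ does not depend on $n$, and $d_n<1/5$ implies $a_n>1/3$. Hence, both $\kappa(d_n)$ and $\kappa_1(d_n)$ have the form $a_n^2\,g(a_n,\|w\|^2)$, with $g$ continuous and independent of $n$. On a bounded set, replacing $g$ by a polynomial within $\varepsilon$ changes such a sequence by at most $\varepsilon\|a\|^2$ in $\ell^1$. The resulting sequences and their sums are formed by coordinatewise products, scalar multiplications, and inner products. Finally, $(k_n)\mapsto\sum_{n\ge1}k_n\gamma_n(t)$ is a bounded linear map on $\ell^2$. ∎

**Proof of Theorem 5.1.** Identify $\ell^2\times\mathbb C$ with $\ell^2$. The map $\sigma_M(u)=M\sigma(u/M)$ is nonexpansive and bounded by $M/2$. Choose $M$ so that $\|\sigma_M\circ\Phi-\Phi\|\le c/4$ everywhere. Then choose $\Phi_1\in\mathcal N$ within $c/4$ of $\Phi$ on the ball of radius $r=M/2+1$. The map $\Psi=\sigma_M\circ\Phi_1\in\mathcal N$ satisfies

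$$\|\Psi(y)\|\le r-1,\qquad\|y-\Psi(y)\|\ge c/2\qquad\text{for all } y. \tag{11}$$

For suitable affine maps $L_j$, it is computed by a recursion

$$x_j=\Pi L_j(y,x_1,\dots,x_{j-1})\quad(1\le j\le N),\qquad\Psi(y)=L_{N+1}(y,x_1,\dots,x_N).$$

We first construct the example on the cone $\mathcal K^{N+1}$. For a point $(x_0,\dots,x_N)$ of $\mathcal S^{N+1}$, write

$$x_0=\begin{pmatrix}\tau&y^T\\y&Y\end{pmatrix},\qquad x'=(x_1,\dots,x_N),\qquad u=L_{N+1}(y,x'),\qquad\beta=\mu(\nu-\tau).$$

With positive constants $\omega_j,\mu,\nu$ to be chosen, define an affine map $F$ by

$$F_0=x_0-\begin{pmatrix}\beta&u^T\\u&0\end{pmatrix},\qquad F_j=\omega_j\big(x_j-L_j(y,x_1,\dots,x_{j-1})\big).$$

Consider the quadratic form of its linear part. The recursion is triangular. Thus, with $\omega_j=\omega\epsilon^j$, $\epsilon$ small, and then $\omega$ large, the terms involving only $x'$ sum to at least $2\|x'\|^2$. Apart from $\|x_0\|^2+\mu\tau^2$, every other term contains $y$. The form is therefore at least

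$$\|x_0\|^2+\mu\tau^2+\|x'\|^2-\ell\|y\|^2,$$

with $\ell\ge0$ independent of $\mu$ and $\nu$. For $x_0\in\mathcal K$, we have $\|y\|^2\le\tau\|Y\|$, so $\ell\|y\|^2\le\frac12\|x_0\|^2+\frac12\ell^2\tau^2$. The choice $\mu=1+\ell^2$ makes $F$ strongly copositive. Now choose $\nu$ with

$$\nu\ge3(\sqrt2\,r+1),\qquad 9r^3/\nu^2\le c/4.$$

Suppose that GCP$(F+q)$ has a solution, with $q$ small. Then

$$x_j=\Pi\big(L_j(y,x_1,\dots,x_{j-1})-q_j/\omega_j\big),\qquad x_0=\Pi(J-q_0),$$

with $J$ as in (10). The first equations give $u=\Psi(y)+O(\|q\|)$, uniformly in $y$. In particular, $\|u\|\le r$. Since $\Pi$ is nonexpansive, the last equation gives $\tau\le\beta^++\sqrt2\,r+1$.

If $\beta<\nu/3$, it follows that $\tau<2\nu/3$, and so $\beta=\mu(\nu-\tau)>\nu/3$, which is absurd. Hence, $\beta\ge\nu/3$. The off-diagonal block in (10) now yields

$$\|y-u\|\le\|u\|^3/\beta^2+\|q\|\le c/4+\|q\|.$$

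For all sufficiently small $q$, this contradicts (11).

Finally, identify $\mathcal S^{N+1}$ with a space of block-diagonal operators in $\mathcal S$. The orthogonal projection $P$ onto this space maps $\mathcal K$ into $\mathcal K^{N+1}$. Hence, the affine map

$$\tilde F(Z)=F(PZ)+Z-PZ$$

is strongly $\mathcal K$-copositive. If $Z$ solves GCP$(\tilde F+q)$, then $Z=\Pi(PZ-F(PZ)-q)$. The block-diagonal operator $x=\Pi(PZ-F(PZ))$ therefore satisfies $\|x-PZ\|\le\|q\|$. It solves GCP$(F+q')$ on $\mathcal K^{N+1}$, with

$$q'=F(PZ)-F(x)+x-PZ=O(\|q\|).$$

This is impossible for small $q$. Take $T$ to be the linear part of $\tilde F$. ∎

## 6. A Finite-Dimensional Consequence

Theorem 4.2 adds information even where Ref. 1 already gives existence. Let $K$ be a product of $m$ second-order cones, with unit axes $e_i$ and block projections $P_i$. Given $T$ and $b$, define

$$V_0=\mathrm{span}\{b,e_1,\dots,e_m\},\qquad V_{j+1}=V_j+TV_j+\sum_iP_iV_j.$$

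**Theorem 6.1.** For every $m$ and all $k,\varepsilon>0$, there is an integer $N$, independent of the dimensions of the cones, with the following property. If $\|T\|\le1$, $\|b\|\le1$, and $\langle x,Tx\rangle\ge k\|x\|^2$ on $K$, then some $x\in V_N$ satisfies

$$\|x-\Pi_K(x-Tx-b)\|<\varepsilon. \tag{12}$$

**Proof.** Otherwise, choose a counterexample for each $N$, and form their Hilbert space ultraproduct along a free ultrafilter. The limiting cone is again a product of $m$ second-order cones. Its projection is computed termwise, and the limiting operator $T$ is strongly copositive.

In the ultraproduct, let $H'$ be the closure of $\bigcup_jV_j$. It contains $b$ and the axes, and is invariant under $T$ and the $P_i$, hence under $\Pi_K$. The cone $K\cap H'$ is a product of second-order cones in $H'$.

By Theorem 4.2, applied in $H'$, some point of $H'$ satisfies (12). By continuity, so does a point of some $V_j$. This point is a finite linear combination of words in $T,P_1,\dots,P_m$, applied to $b,e_1,\dots,e_m$. The same combination satisfies (12) in the $N$th counterexample for some $N\ge j$, a contradiction. ∎

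Thus, a number of products with $T$ which is independent of the dimension generates a space containing an approximate solution, although $T$ need not be monotone. The proof gives no explicit value of $N$. We also leave open the characterization of all cones on which strongly copositive linear problems are densely solvable.

## References

1. KARAMARDIAN, S., *Generalized Complementarity Problem*, Journal of Optimization Theory and Applications, Vol. 8, No. 3, 1971.
2. ALLEN, G., *Variational Inequalities, Complementarity Problems, and Duality Theorems*, Journal of Mathematical Analysis and Applications, Vol. 58, 1977.
3. GOWDA, M. S., and SEIDMAN, T. I., *Generalized Linear Complementarity Problems*, Mathematical Programming, Vol. 46, 1990.
4. ISAC, G., *Topological Methods in Complementarity Theory*, Kluwer, Dordrecht, 2000.
5. KAKUTANI, S., *Topological Properties of the Unit Sphere of a Hilbert Space*, Proceedings of the Imperial Academy, Tokyo, Vol. 19, 1943.
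6. LIN, P. K., and STERNFELD, Y., *Convex Sets with the Lipschitz Fixed Point Property Are Compact*, Proceedings of the American Mathematical Society, Vol. 93, 1985.
7. SHNIRELMAN, A. I., *The Degree of a Quasi-Ruled Mapping and a Nonlinear Hilbert Problem*, Mathematics of the USSR–Sbornik, Vol. 18, 1972.
8. FITZPATRICK, P. M., and PEJSACHOWICZ, J., *Orientation and the Leray–Schauder Theory for Fully Nonlinear Elliptic Boundary Value Problems*, Memoirs of the American Mathematical Society, No. 483, 1993.
9. MORÉ, J. J., and SORENSEN, D. C., *Computing a Trust Region Step*, SIAM Journal on Scientific and Statistical Computing, Vol. 4, 1983.
10. HIRSCH, M. W., *Differential Topology*, Springer, New York, 1976.
11. KATO, T., *Perturbation Theory for Linear Operators*, Springer, Berlin, 1966.
12. KUIPER, N. H., *The Homotopy Type of the Unitary Group of Hilbert Space*, Topology, Vol. 3, 1965.
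13. ROBINSON, S. M., *Normed Convex Processes*, Transactions of the American Mathematical Society, Vol. 174, 1972.
14. HIRSCH, M. D., PAPADIMITRIOU, C. H., and VAVASIS, S. A., *Exponential Lower Bounds for Finding Brouwer Fixed Points*, Journal of Complexity, Vol. 5, 1989.
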